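\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ncal}{\mathcal{N}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}

\title{The eigenvalue counting function of a Gaussian covariance matrix is a sum of independent Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
{\it Consider the sample covariance matrix of independent copies of a centered real or complex Gaussian vector. We prove that the number of its eigenvalues above a given level is distributed as a sum of independent Bernoulli variables, whatever the population covariance, the dimension and the sample size. The Bernoulli parameters are monotone in the level and in the population eigenvalues. As a result, each eigenvalue has the law of an order statistic of independent random variables. We deduce Bernstein inequalities and local limit theorems in terms of the true variance of the count, and a bound on the variance of each eigenvalue in terms of an adjacent spacing. All constants are universal. The proof treats the index of a quadratic form on a random subspace, by a two-point maximum principle and an induction on the dimension.}

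\bigskip\bigskip

The Wishart distribution is the basic model of multivariate statistics, and many decisions based on it come down to counting eigenvalues. In principal component analysis, for instance, one keeps the components whose sample variance exceeds a threshold. Such problems involve real data, a finite sample, and a population covariance which is not the identity. This is also the case in which the exact methods of random matrix theory are hardest to apply.

Let $\K$ be $\R$ or $\mathbb C$, with $\beta=1$ or $\beta=2$ respectively. Let $X$ be an $m\times n$ matrix of independent standard Gaussian variables in $\K$, and let $\Sigma$ be a positive semidefinite $n\times n$ matrix over $\K$. No relation between $m$ and $n$ is assumed. The covariance matrix
\[ S_{m,n}=\frac1m\,\Sigma^{1/2}X^*X\,\Sigma^{1/2} \]
has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. We count them from the top, and write
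\[ \Ncal_t=\#\{j:\lambda_j>t\},\qquad M_t=\E[\Ncal_t],\qquad v_t=\Var(\Ncal_t). \]

When $\K=\mathbb C$ and $\Sigma=I$, the eigenvalues form a determinantal process with a Hermitian kernel. By a theorem of Hough, Krishnapur, Peres and Vir\'ag \cite{HKPV}, $\Ncal_t$ is then a sum of independent Bernoulli variables in distribution. Dallaporta \cite{Da} combined this fact with Bernstein's inequality and estimates of Su to prove that $\Var(\lambda_j)=O(n^{-2}\log n)$ in the bulk. For real matrices the representation was not available, and \cite{Da} goes back to the complex case through the Forrester--Rains relations \cite{FR}, which concern $\Sigma=I$. The same representation underlies the local limit theorems of Forrester and Lebowitz \cite{FL}.

It has since been extended beyond determinantal processes. Purbhoo \cite{Pu} proved that a multiaffine polynomial whose coefficients are the maximal minors of a matrix is stable when these minors are nonnegative. Applied to Vandermonde matrices, this gives the real case with $\Sigma=I$ after a passage to the limit. The recent preprint \cite{Beta} proves that interval counts in $\beta$-ensembles have real-rooted generating polynomials, and relates their individual eigenvalues to independent variables. These results rest on the product form $\prod|\lambda_i-\lambda_j|^\beta\prod w(\lambda_i)$ of the joint density.

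For general $\Sigma$ this form is lost. In the complex case the process is still determinantal, with a non-Hermitian kernel \cite{BBP}. In the real case the density contains an integral over the orthogonal group, classically expanded in zonal polynomials \cite{Ja}. Local laws \cite{KY,FMPW} locate the eigenvalues for general $\Sigma$ and for non-Gaussian data, but they are asymptotic, need regularity of the limiting spectrum, and lose factors $n^{\varepsilon}$.

We show that the Bernoulli representation holds for every $\Sigma$. The real case is the main point.

\begin{thm}[the counting function]\label{thm_count}
For all $m$, $n$, $\Sigma$ and $t\in\R$, there are numbers $1\ge p_1(t,\Sigma)\ge\dots\ge p_n(t,\Sigma)\ge0$, depending also on $m$ and $\K$, such that
\[ \Ncal_t\overset{(d)}{=}\xi_1+\dots+\xi_n, \]
where the $\xi_j$ are independent Bernoulli variables with parameters $p_j(t,\Sigma)$. Each $p_j$ is nonincreasing in $t$ and nondecreasing in every eigenvalue of $\Sigma$. If $\Sigma'-\Sigma$ is positive semidefinite of rank one, then $p_{j+1}(t,\Sigma')\le p_j(t,\Sigma)$ for $1\le j<n$.
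\end{thm}

\begin{thm}[individual eigenvalues]\label{thm_order}
For all $m$, $n$ and $\Sigma$, there are independent random variables $Y_1,\dots,Y_n$ such that, for each $j$, $\lambda_j$ has the law of the $j$-th largest of $Y_1,\dots,Y_n$.
\end{thm}

Theorem \ref{thm_order} concerns one eigenvalue at a time, not their joint law. Both theorems come from a geometric statement. Write $\ind$ for the number of positive eigenvalues of a Hermitian form.

\begin{thm}[random subspaces]\label{thm_subspace}
Let $A$ be a $d\times d$ Hermitian matrix over $\K$ and let $V$ be a uniformly distributed subspace of $\K^d$ of dimension $k$, $1\le k\le d$. Then $\ind(A|_V)$ is distributed as a sum of independent Bernoulli variables, whose parameters $p_1(A)\ge\dots\ge p_k(A)$ are nondecreasing in every eigenvalue of $A$. If $A'-A$ is positive semidefinite of rank one, then $p_{j+1}(A')\le p_j(A)$ for $1\le j<k$.
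\end{thm}

For diagonal $A$ and a random coordinate subspace, the index is hypergeometric, and its Bernoulli representation is due to Vatutin and Mikhailov \cite{VM}. Theorem \ref{thm_subspace} is the rotation invariant counterpart of their result. It also covers two-sample (Fisher) matrices, and GOE or GUE matrices with an arbitrary mean (Proposition \ref{prop_other}).

The classical theory of Bernoulli sums now applies to every Wishart matrix.

\begin{cor}\label{cor_main}
The following hold for all $m$, $n$, $\Sigma$ and $t$.
\begin{enumerate}
\item[(i)] For every $u>0$,
\[ \P\big(|\Ncal_t-M_t|\ge u\big)\le2\exp\Big(-\frac{u^2}{2v_t+2u/3}\Big). \]
\item[(ii)] There is a universal constant $C$ such that, if $v_t>0$,
\[ \sup_{j\in\mathbb Z}\Big|\P(\Ncal_t=j)-\frac{1}{\sqrt{2\pi v_t}}e^{-(j-M_t)^2/2v_t}\Big|\le\frac{C}{v_t}. \]
\item[(iii)] $\P(\lambda_1>t)\ge1-e^{-M_t}$, and $\P(\lambda_j>t)\le M_t^j/j!$ for every $j$. If $M_t=j\in\{1,\dots,n-1\}$, then $\P(\lambda_{j+1}>t)\le\frac12\le\P(\lambda_j>t)$.
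\item[(iv)] Let $\Ncal_t'$ correspond to another population covariance $\Sigma'$. Then
\[ |\Var(\Ncal_t')-\Var(\Ncal_t)|\le\tfrac14\operatorname{rank}(\Sigma'-\Sigma). \]
If $\Sigma'-\Sigma$ is positive semidefinite, the likelihood ratio is monotone:
\[ \P(\Ncal_t=j+1)\,\P(\Ncal'_t=j)\le\P(\Ncal_t=j)\,\P(\Ncal'_t=j+1). \]
\end{enumerate}
\end{cor}

The last result returns to the question of \cite{Da}, for an arbitrary population.

\begin{thm}[variance bounds]\label{thm_variance}
For all $m$, $n$, $\Sigma$, all $1\le j<n$ and $\ell\in\{j,j+1\}$,
\[ \Var(\lambda_\ell)\le6\,(1+12\kappa_j)\,\E\big[(\lambda_j-\lambda_{j+1})^2\big], \]
where $\kappa_j=\min\big(j+1,\,n-j+1,\,\sup_tv_t\big)$.
\end{thm}

For example, $\Var(\lambda_1)\le150\,\E[(\lambda_1-\lambda_2)^2]$ for every $\Sigma$, and the same holds at the bottom of the spectrum, whether the edge is soft or hard. Spacings of order $n^{-2/3}$ at an edge give the order $n^{-4/3}$. Spacings of order $n^{-1}$, together with $\sup_tv_t=O(\log n)$, give $n^{-2}\log n$. These are the orders obtained in \cite{Da} for $\Sigma=I$. We do not estimate $v_t$ or the spacings for general $\Sigma$, and we make no claim about non-Gaussian entries or about counts in bounded intervals.

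Theorem \ref{thm_subspace} is proved by alternating two steps. If the Bernoulli parameters exist in dimension $d$, a maximum principle shows that they are monotone. If they are monotone in dimension $d$, Cauchy interlacing shows that they exist in dimension $d+1$. The second step is the common interlacing argument of Fell \cite{Fe} and of Marcus, Spielman and Srivastava \cite{MSS}. The first uses differential equations of the type found by Muirhead \cite{Mu} for hypergeometric functions of a matrix argument, and a doubling of variables, as in the theory of viscosity solutions \cite{CIL}. What makes it work is that there is one equation for each eigenvalue of $A$, so that we may choose an equation in which the two points being compared are not in contact.

Section \ref{sec_forms} sets up the model and derives the differential equations. Section \ref{sec_proof} contains the proof of Theorem \ref{thm_subspace}. Covariance matrices and the related models are treated in Section \ref{sec_cov}. Corollary \ref{cor_main} and Theorem \ref{thm_variance} are proved in Section \ref{sec_bounds}. Inequalities between vectors are always meant coordinatewise.

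\section{Quadratic forms on a random subspace}\label{sec_forms}

Let $0\le k\le d$, and let $g_1,\dots,g_d$ be independent vectors of $\K^k$ whose $\beta k$ real coordinates are independent and standard normal. For $a\in(\R\setminus\{0\})^d$, set
\[ N(a)=N_k(a)=\ind\Big(\sum_{i=1}^da_i\,g_ig_i^*\Big), \]
with $N_0(a)=0$. This matrix is almost surely invertible, since its determinant is a nonzero polynomial in the coordinates of the $g_i$. The $d\times k$ matrix with rows $g_i^*$ has a uniformly distributed range. Hence $N(a)$ has the law of $\ind(A|_V)$ when $A$ has eigenvalues $a_1,\dots,a_d$. We write $\mu(a)=\E[N(a)]$.

\subsection{Zero and infinite eigenvalues}

The maximum principle needs some compactness, so we first enlarge the set of parameters. Let
\[ \Omega=\Omega_{d,k}=\big\{a\in[-\infty,\infty]^d:\ \#\{i:|a_i|=\infty\}\le k\le\#\{i:a_i\ne0\}\big\}. \]
A coordinate is called \emph{free} if it is finite and nonzero. For $a\in\Omega$, let $a^\circ$ be the list of its free coordinates and let $k^\circ=k-\#\{i:|a_i|=\infty\}$. Then $k^\circ$ lies between $0$ and the length of $a^\circ$. We define the law of $N(a)$ by
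\begin{equation}\label{eq_boundary}
N(a)\overset{(d)}{=}\#\{i:a_i=+\infty\}+N_{k^\circ}(a^\circ).
\end{equation}

\begin{lem}\label{lem_boundary}
The law of $N(a)$ is continuous on $\Omega$. It is invariant under permutations of the coordinates and under multiplication of $a$ by a positive number. The mean $\mu$ is nondecreasing on $\Omega$, and almost surely
\begin{equation}\label{eq_support}
\begin{aligned}
N(a)&\ge\max\big(\#\{a_i=+\infty\},\ k-\#\{a_i<0\}\big),\\
N(a)&\le\min\big(\#\{a_i>0\},\ k-\#\{a_i=-\infty\}\big).
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Let $a^{(l)}\in(\R\setminus\{0\})^d$ converge to $a\in\Omega$, and let $I=\{i:|a_i|=\infty\}$. The vectors $(g_i)_{i\in I}$ are almost surely linearly independent. Let $(h_i)_{i\in I}$ be the dual basis of their span and let $E$ be its orthogonal complement, of dimension $k^\circ$. Write a vector of $\K^k$ as
\[ v=\sum_{i\in I}|a_i^{(l)}|^{-1/2}z_ih_i+v',\qquad z_i\in\K,\ v'\in E. \]
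In the variables $(z,v')$, the form $\sum_ia_i^{(l)}|g_i^*v|^2$ converges to
\[ \sum_{i\in I}\operatorname{sign}(a_i)|z_i|^2+\sum_{i\notin I}a_i|g_i^*v'|^2. \]
Given $(g_i)_{i\in I}$, the projections of the other $g_i$ on $E$ are independent standard Gaussian vectors. The limiting form is therefore almost surely nondegenerate, and its index has the law \eqref{eq_boundary}. Thus $N(a^{(l)})\to N(a)$ in law. Since $(\R\setminus\{0\})^d$ is dense in $\Omega$, continuity on $\Omega$ follows.

The invariances are clear. The mean is nondecreasing on $(\R\setminus\{0\})^d$ because $N(a)$ is, for fixed $g_i$. This extends to $\Omega$ on replacing $\pm\infty$ by $\pm l$ and $0$ by $1/l$, and letting $l\to\infty$. Finally, $0\le N_{k^\circ}(a^\circ)\le k^\circ$, and the numbers $N_{k^\circ}(a^\circ)$ and $k^\circ-N_{k^\circ}(a^\circ)$ are at most the numbers of positive and of negative coordinates of $a^\circ$ respectively. This gives \eqref{eq_support}.
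\end{proof}

\subsection{Differential equations}

Put $\partial_i=\partial/\partial a_i$, $\theta_i=a_i\partial_i$, and
\[ L_i=\theta_i^2-\frac\beta2(d-k-1)\,\theta_i+\frac\beta2\sum_{j\ne i}\frac{a_i^2\partial_i-a_j^2\partial_j}{a_i-a_j}. \]
We only apply $L_i$ to smooth symmetric functions $h$. For these, $L_ih$ extends continuously to the points where coordinates coincide, because $(\partial_i-\partial_j)h/(a_i-a_j)$ tends to $\frac12(\partial_i-\partial_j)^2h$ there. Two properties will be used. First, for smooth $F$,
\begin{equation}\label{eq_chain}
L_i\big(F(h)\big)=F'(h)\,L_ih+F''(h)\,(\theta_ih)^2.
\end{equation}
Second, at a point where $\partial_ih=0$,
\begin{equation}\label{eq_critical}
L_ih=a_i^2\Big(\partial_i^2h+\frac\beta4\sum_{j\ne i,\ a_j=a_i}(\partial_i-\partial_j)^2h\Big)+\frac\beta2\sum_{j:\,a_j\ne a_i}\frac{a_j^2\,\partial_jh}{a_j-a_i}.
\end{equation}

\begin{prop}\label{prop_pde}
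For any $\varphi:\{0,\dots,k\}\to\R$, the function $u(a)=\E[\varphi(N(a))]$ is smooth on $(\R\setminus\{0\})^d$ and satisfies $L_iu=0$ for every $i$.
\end{prop}

\begin{proof}
We may assume $k\ge1$. Let $\psi=\varphi(N(a))$ and $r_i=|g_i|^2$. Multiplying $a_i$ by $e^\tau$ amounts to replacing the density of $g_i$ by one proportional to $e^{-\tau\beta k/2}\exp(-e^{-\tau}r_i/2)$. Hence $u$ is smooth, and differentiation at $\tau=0$ gives
\begin{align}
\E[\psi r_i]&=2\theta_iu+\beta k\,u,\label{eq_r1}\\
\E[\psi r_i^2]&=4\theta_i^2u+(2\beta k+2)\,\E[\psi r_i]-\beta^2k^2u.\label{eq_r2}
\end{align}
We now use two invariances of $\psi$.

Let $W=\sum_jg_jg_j^*$ and $e_j=W^{-1/2}g_j$. The two factors in the polar decomposition of a Gaussian matrix are independent, so $W$ is independent of $(e_1,\dots,e_d)$. By Sylvester's law of inertia, $\psi$ depends only on the $e_j$. The matrices $\E[W]$ and $\E[W^2]$ are scalar, with traces
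\[ \E[\Tr W]=d\beta k,\qquad \E[\Tr W^2]=d\beta k(\beta k+2)+d(d-1)\beta^2k. \]
Since $r_i=e_i^*We_i$ and $\sum_j|g_i^*g_j|^2=e_i^*W^2e_i$, we obtain
\begin{equation}\label{eq_first}
\E[\psi r_i^2]+\sum_{j\ne i}\E\big[\psi|g_i^*g_j|^2\big]=\big(\beta k+2+\beta(d-1)\big)\E[\psi r_i].
\end{equation}

Next fix $j\ne i$ and $\omega\in\K$ with $|\omega|=1$. Consider the linear vector field $D$ given by $Dg_i=a_j\omega g_j$ and $Dg_j=-a_i\bar\omega g_i$, the other vectors being fixed. Its flow preserves Lebesgue measure and the matrix $a_ig_ig_i^*+a_jg_jg_j^*$, hence also $\psi$. With $q=\operatorname{Re}(\omega g_i^*g_j)$,
\[ Dq=a_jr_j-a_ir_i,\qquad D\Big(\frac12\sum_lr_l\Big)=(a_j-a_i)q. \]
The integral of $\psi\,D\big(q\,e^{-\sum_lr_l/2}\big)$ vanishes, that is,
\[ (a_i-a_j)\E[\psi q^2]=\E[\psi(a_ir_i-a_jr_j)]. \]
Take $\omega=1$ in the real case, and sum over $\omega\in\{1,\sqrt{-1}\}$ in the complex case. By \eqref{eq_r1}, for $a_i\ne a_j$,
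\begin{equation}\label{eq_second}
\E\big[\psi|g_i^*g_j|^2\big]=\beta^2k\,u+2\beta\,\frac{a_i^2\partial_iu-a_j^2\partial_ju}{a_i-a_j}.
\end{equation}
Insert \eqref{eq_r1}, \eqref{eq_r2} and \eqref{eq_second} in \eqref{eq_first}. The terms without derivatives cancel, and what remains is $4L_iu=0$. Points with equal coordinates follow by continuity.
\end{proof}

By \eqref{eq_boundary}, the proposition also applies at every point of $\Omega$. One freezes the coordinates which are not free and forms $L_i$ with $a^\circ$ and $k^\circ$. From now on, derivatives on $\Omega$ are understood in this sense.

\begin{lem}\label{lem_constant}
Let $a\in\Omega$. If $\partial_i\mu(a)=0$ for every free coordinate $i$, then $N(a)$ is almost surely constant.
\end{lem}

\begin{proof}
By \eqref{eq_boundary} we may assume that all coordinates are free and that $k\ge1$. The variables $r_i$ and the directions $g_i/|g_i|$ are all independent. When the others are fixed, $N(a)$ is monotone in $r_i$, in the sense given by the sign of $a_i$. By \eqref{eq_r1}, $\Cov(N(a),r_i)=2\theta_i\mu=0$. The conditional covariances all have the same sign, so they vanish, and $N(a)$ almost surely does not depend on $r_i$. As this holds for each $i$, $N(a)$ is almost surely a function of the directions.

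Changing the moduli $|a_i|$ amounts to replacing the laws of the $r_i$ by equivalent ones. The law of $N$ is therefore constant on the orthant containing $a$. Let $k$ coordinates tend to infinity within this orthant. By Lemma \ref{lem_boundary} and \eqref{eq_boundary}, this law is a point mass.
\end{proof}

\section{Real zeros and monotonicity}\label{sec_proof}

For $a\in\Omega$, consider the monic polynomial of degree $k$
\[ Q(a;s)=\E\big[(s-1)^{N(a)}s^{k-N(a)}\big]. \]
It determines the law of $N(a)$ and has no real zero outside $[0,1]$. Since $p(s-1)+(1-p)s=s-p$, the variable $N(a)$ is a sum of independent Bernoulli variables with parameters $p_1,\dots,p_k$ if and only if $Q(a;s)=\prod_j(s-p_j)$. We must therefore prove that the zeros of $Q$ are real, and follow how they move.

\subsection{A two-point maximum principle}

\begin{prop}\label{prop_monotone}
Fix $1\le k\le d$. Assume that for every $a\in\Omega$ the zeros of $Q(a;\cdot)$ are real, and denote them by $p_1(a)\ge\dots\ge p_k(a)$. Then every $p_j$ is nondecreasing on $\Omega$.
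\end{prop}

\begin{proof}
The $p_j$ are continuous by Lemma \ref{lem_boundary}. Suppose that $p_j(x)>p_j(y)$ for some $x\le y$. Fix $s$ strictly between these two numbers which is a zero of neither $Q(x;\cdot)$ nor $Q(y;\cdot)$. Then $0<s<1$. Set
\[ u(a)=Q(a;s),\qquad \nu(a)=\#\{j:p_j(a)>s\},\qquad w(a)=|u(a)|-\varepsilon\big(k^2-\mu(a)^2\big). \]
These functions are symmetric and scale invariant. Moreover $w\le|u|\le1$, and $\nu$ is locally constant on $\{w>0\}$. Call a pair $(x,y)\in\Omega^2$ \emph{bad} if
\[ x\le y,\qquad w(x)>0,\qquad w(y)>0,\qquad \nu(x)>\nu(y). \]
Fix $\varepsilon>0$ small enough for a bad pair to exist.

\medskip
\emph{Step 1. The product $w(x)w(y)$ attains its supremum over bad pairs.}
The set
\[ \Omega_1=\big\{a\in[-\infty,\infty]^d:\ \#\{|a_i|>1\}\le k\le\#\{|a_i|\ge1\}\big\} \]
is a compact subset of $\Omega$. Every $a\in\Omega$ has a positive multiple in $\Omega_1$: divide $a$ by a positive real number lying weakly between the $k$-th and $(k+1)$-th largest of the $|a_i|$, the latter being read as $0$ if $k=d$.

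Let $(x^{(l)},y^{(l)})$ be a maximizing sequence. Along a subsequence, there are $\rho_l,\rho_l'>0$ such that
\[ x^{(l)}/\rho_l\to x\in\Omega_1,\qquad y^{(l)}/\rho'_l\to y\in\Omega_1,\qquad \rho_l'/\rho_l\to\rho\in[0,\infty]. \]
Then $w(x)w(y)$ equals the supremum, both factors are positive, and $\nu(x)>\nu(y)$.

If $\rho=\infty$, then $y_i<0$ implies $x_i=-\infty$. If $\rho=0$, then $x_i>0$ implies $y_i=+\infty$. In both cases \eqref{eq_support} provides an integer $c$ with $N(x)\le c$ and $N(y)\ge c$ almost surely. At most $c$ of the $p_j(x)$ are then nonzero, and at least $c$ of the $p_j(y)$ equal $1$. This gives $\nu(x)\le c\le\nu(y)$, which is false. Hence $0<\rho<\infty$, and $(x,\rho y)$ is a maximizing bad pair.

We denote this pair by $(x,y)$, and we sort both vectors increasingly, which preserves $x\le y$.

\medskip
\emph{Step 2. Conditions at the maximum.}
Let $U=\log w$. A small displacement of the free coordinates which preserves $x\le y$ yields a bad pair, so it cannot increase $U(x)+U(y)$. We call such a displacement admissible.

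If $x_j<y_j$, then $\partial_jU(x)=0$ when $x_j$ is free, and $\partial_jU(y)=0$ when $y_j$ is free. If $x_j=y_j$ is free, we may move both coordinates together, or lower $x_j$ alone. Therefore
\[ f_j:=\partial_jU(x)=-\partial_jU(y)\ge0. \]
Let $T$ be the set of indices of this second kind for which $f_j>0$. All first derivatives of $U$ at $x$ and $y$ with index outside $T$ vanish.

For $a\in\{x,y\}$ and a free coordinate $a_i$, put
\[ H_i(a)=\partial_i^2U(a)+\frac\beta4\sum_{j\ne i,\ a_j=a_i}(\partial_i-\partial_j)^2U(a). \]
Near $a$ we have $u\ne0$, so Proposition \ref{prop_pde} and \eqref{eq_chain} give $L_iw=2\varepsilon(\theta_i\mu)^2$. If $i\notin T$, then $\partial_iU(a)=0$, and \eqref{eq_chain} and \eqref{eq_critical} yield
\begin{equation}\label{eq_key}
a_i^2H_i(a)+\frac\beta2\sum_{j\in T,\ a_j\ne a_i}\frac{a_j^2\,\partial_jU(a)}{a_j-a_i}=\frac{2\varepsilon\,(\theta_i\mu(a))^2}{w(a)}\ge0.
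\end{equation}

On the other hand, if $x_i<y_i$, then
\begin{equation}\label{eq_concave}
H_i(x)\le0\ \text{ when $x_i$ is free},\qquad H_i(y)\le0\ \text{ when $y_i$ is free}.
\end{equation}
Indeed, moving $x_i$ alone is admissible. If $x_j=x_i$, it is also admissible to raise $x_i$ and lower $x_j$ by the same amount, and the first derivative in this direction vanishes by symmetry. So every term of $H_i(x)$ is nonpositive. For $y$ the argument is the same, with $y_i$ lowered and $y_j$ raised.

\medskip
\emph{Step 3. The set $T$ is empty.}
Since $x\ne y$, there is an index $i$ with $x_i<y_i$. For $j\in T$ write $c_j=x_j=y_j$. As the vectors are sorted, $c_j\le x_i$ or $c_j\ge y_i$. If $c_j=x_i$, then $x_i$ is free and symmetry gives $f_j=\partial_iU(x)=0$, which is excluded. Likewise $c_j\ne y_i$. Thus no $c_j$ lies in $[x_i,y_i]$. If $T$ is not empty, the function
\[ R(\tau)=\sum_{j\in T}\frac{f_jc_j^2}{c_j-\tau},\qquad R(\pm\infty)=0, \]
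is therefore continuous and strictly increasing on $[x_i,y_i]$.

We claim that $R(x_i)\ge0\ge R(y_i)$. At a free endpoint this follows from \eqref{eq_key} and \eqref{eq_concave}, since the sum in \eqref{eq_key} is $R(x_i)$ for $a=x$ and $-R(y_i)$ for $a=y$. At an infinite endpoint $R$ vanishes. It also vanishes at an endpoint equal to $0$, because
\[ R(0)=\sum_{j\in T}f_jc_j=\sum_{j:\ x_j\text{ free}}\theta_jU(x)=0 \]
by scale invariance. The claim contradicts strict monotonicity, so $T=\emptyset$.

\medskip
\emph{Step 4. Conclusion.}
Now \eqref{eq_key} reads
\begin{equation}\label{eq_key2}
H_i(a)=\frac{2\varepsilon\,(\partial_i\mu(a))^2}{w(a)}
\end{equation}
for $a\in\{x,y\}$ and every free coordinate $a_i$. Suppose that $x_i=y_i$ is free. We check that $H_i(x)+H_i(y)\le0$. Moving $x_i$ and $y_i$ together gives $\partial_i^2U(x)+\partial_i^2U(y)\le0$. An index $j\ne i$ contributes to $H_i(x)+H_i(y)$ in three cases, and in each one its contribution is the second derivative along an admissible displacement with zero first derivative:
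\begin{itemize}
\item if $x_j=y_j=x_i$, raise coordinate $i$ and lower coordinate $j$ in both vectors;
\item if $x_j=x_i<y_j$, raise $x_j$ and lower $x_i$;
\item if $x_j<y_j=y_i$, lower $y_j$ and raise $y_i$.
\end{itemize}
So $H_i(x)+H_i(y)\le0$. Together with \eqref{eq_concave} and \eqref{eq_key2}, this shows that all derivatives of $\mu$ in the free coordinates vanish, both at $x$ and at $y$.

By Lemma \ref{lem_constant}, $N(x)$ and $N(y)$ are constant. Their parameters belong to $\{0,1\}$, and so $\nu(x)=\mu(x)\le\mu(y)=\nu(y)$. This contradicts the fact that the pair is bad.
\end{proof}

Under the assumption of Proposition \ref{prop_monotone}, if $a,b\in(\R\setminus\{0\})^d$ differ in only one coordinate, then
\begin{equation}\label{eq_interlace}
p_{j+1}(b)\le p_j(a),\qquad1\le j<k.
\end{equation}
To see this, let $a'$ be the list of the common coordinates. By \eqref{eq_boundary}, the polynomials attached to $(a',+\infty)$ and $(a',-\infty)$ are $(s-1)P(s)$ and $sP(s)$ for the same $P$. Hence
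\[ p_{j+1}(b)\le p_{j+1}(a',+\infty)=p_j(a',-\infty)\le p_j(a). \]

\subsection{Induction on the dimension}

\begin{proof}[Proof of Theorem \ref{thm_subspace}]
Fix $k\ge1$. We show by induction on $d\ge k$ that $Q(a;\cdot)$ has only real zeros for all $a\in\Omega_{d,k}$. By continuity, it is enough to treat $a\in(\R\setminus\{0\})^d$. If $d=k$, then $N(a)$ is constant and the zeros are $0$ or $1$.

Let $d>k$, let $a_1\le\dots\le a_d$, and let $A=\operatorname{diag}(a)$. A uniform subspace of dimension $k$ can be sampled by choosing a uniform unit vector $e$, and then a uniform subspace of $e^\perp$. Therefore
\begin{equation}\label{eq_mixture}
Q(a;s)=\E\big[Q(\tilde a;s)\big],
\end{equation}
where $\tilde a\in\R^{d-1}$ lists increasingly the eigenvalues of $A|_{e^\perp}$. Their product is $\det(A)\,e^*A^{-1}e$, which is almost surely nonzero. By Cauchy's interlacing theorem,
\[ a^-:=(a_1,\dots,a_{d-1})\le\tilde a\le(a_2,\dots,a_d)=:a^+. \]
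Up to order, $a^-$ and $a^+$ differ in one coordinate only. Put $b_0=1$ and $b_j=p_j(a^-)$. The induction hypothesis, Proposition \ref{prop_monotone} and \eqref{eq_interlace} give
\[ b_j\le p_j(\tilde a)\le p_j(a^+)\le b_{j-1},\qquad1\le j\le k. \]
For $\delta>0$, consider
\[ Q_\delta(s)=\E\prod_{j=1}^k\big(s-p_j(\tilde a)+(2j-1)\delta\big). \]
At the deterministic point $s=b_j-2j\delta$, $0\le j\le k$, the product is nonzero and has the sign $(-1)^j$. So $Q_\delta$ has $k$ real zeros. By \eqref{eq_mixture}, $Q_\delta\to Q(a;\cdot)$ as $\delta\to0$, and the induction is complete.

With Proposition \ref{prop_monotone}, this proves the representation and the monotonicity for invertible matrices. Let $A$ and $A'$ be invertible, with $A'-A$ positive semidefinite of rank one. Their sorted eigenvalues satisfy $a'\le(a_2,\dots,a_d,a'_d)$, and up to order the last vector differs from $a$ in one coordinate. Monotonicity and \eqref{eq_interlace} give $p_{j+1}(A')\le p_j(A)$.

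For general matrices, subtract $\delta I$ and let $\delta\downarrow0$. Then $\ind((A-\delta I)|_V)$ converges to $\ind(A|_V)$ for every $V$. All the assertions pass to the limit, since the zeros of a monic polynomial are continuous in its coefficients.
\end{proof}

\section{Covariance matrices}\label{sec_cov}

We use Theorem \ref{thm_subspace} in the following form: its conclusions hold for $\ind(G^*AG)$ when $G$ is a $d\times k$ standard Gaussian matrix. As above, they are preserved under convergence in law with $k$ fixed.

\subsection{One sample}

\begin{proof}[Proof of Theorem \ref{thm_count}]
Let $t>0$. The nonzero eigenvalues of $mS_{m,n}$ are those of $X\Sigma X^*$, so
\[ \Ncal_t=\ind(X\Sigma X^*-mtI_m). \]
For $L\ge m$, let $Z$ be an $L\times m$ standard Gaussian matrix independent of $X$. Let $G$ be obtained by placing $X^*$ above $Z$, and let $A_L=\Sigma\oplus(-\frac{mt}{L})I_L$. By the law of large numbers, as $L\to\infty$,
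\[ G^*A_LG=X\Sigma X^*-\frac{mt}{L}Z^*Z\longrightarrow X\Sigma X^*-mtI_m \]
in probability. The limit is almost surely invertible, so the indices converge in law. The eigenvalues of $A_L$ are nondecreasing in those of $\Sigma$ and nonincreasing in $t$, and a rank one change of $\Sigma$ is a rank one change of $A_L$.

Theorem \ref{thm_subspace} thus gives all the assertions, with $m$ parameters. At most $n$ of them are nonzero because $\Ncal_t\le n$, and we add or delete zeros to have exactly $n$. The case $t=0$ follows from the right continuity of $t\mapsto\Ncal_t$. For $t<0$ all parameters equal $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_order}]
Each function $t\mapsto p_j(t,\Sigma)$ is nonincreasing and equals $1$ for $t<0$. It is right continuous and tends to $0$ at infinity, because $\Ncal_t$ has these properties. So there are independent variables $Y_j\ge0$ with $\P(Y_j>t)=p_j(t,\Sigma)$. For every $t$, the number of $Y_i$ exceeding $t$ has the law of $\Ncal_t$. The $j$-th largest of the $Y_i$ therefore exceeds $t$ with probability $\P(\Ncal_t\ge j)=\P(\lambda_j>t)$.
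\end{proof}

\subsection{Two samples and deformed Gaussian ensembles}

\begin{prop}\label{prop_other}
Consider either of the following $n\times n$ matrices.
\begin{enumerate}
\item[(a)] $W_2^{-1}W_1$, where $W_i=\Sigma_i^{1/2}X_i^*X_i\Sigma_i^{1/2}$, the $X_i$ are independent $m_i\times n$ standard Gaussian matrices, $m_2\ge n$, and $\Sigma_2$ is invertible.
\item[(b)] $H+W$, where $W$ is a GOE or GUE matrix and $H$ is a deterministic Hermitian matrix over the same field.
\end{enumerate}
The number of eigenvalues above $t$ is distributed as a sum of $n$ independent Bernoulli variables whose parameters are nonincreasing in $t$, and the conclusion of Theorem \ref{thm_order} holds.
\end{prop}

\begin{proof}
(a) A change of basis reduces the problem to $\Sigma_2=I$ and $\Sigma_1=\Sigma$. The nonzero eigenvalues are squared singular values of $BX_1^*$, where $B=W_2^{-1/2}\Sigma^{1/2}$. Given $B$, their law depends only on the singular values of $B$, so we may replace $B$ by $B^*$. We are led to the eigenvalues of $F^*\Sigma F$ with $F=W_2^{-1/2}X_1^*$.

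Integrating out $W_2$ shows that $F$ has a density proportional to
\[ \det(I_n+FF^*)^{-\beta(m_1+m_2)/2}=\det(I_{m_1}+F^*F)^{-\beta(m_1+m_2)/2}. \]
By the same computation, this is the law of $Y(Z^*Z)^{-1/2}$, where $Y$ and $Z$ are independent standard Gaussian matrices of sizes $n\times m_1$ and $(m_1+m_2-n)\times m_1$. These are Dickey's two representations of the matrix $t$ distribution \cite{Di}. For $t>0$ the count thus has the law of $\ind(Y^*\Sigma Y-tZ^*Z)$, and Theorem \ref{thm_subspace} applies with $A=\Sigma\oplus(-tI)$. The values $t\le0$ are treated as before.

(b) After scaling, $W$ is the limit in law of $m^{-1/2}(X^*X-mI)$ as $m\to\infty$. For large $m$ take $\Sigma=\big(I-m^{-1/2}(H-tI)\big)^{-1}$, whose eigenvalues are nonincreasing in $t$. Then
\[ \Ncal_1=\ind(X^*X-m\Sigma^{-1})=\ind\big(m^{-1/2}(X^*X-mI)+H-tI\big). \]
This converges in law to $\ind(W+H-tI)$, the last matrix being almost surely invertible. Theorem \ref{thm_count} gives the claim.

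In both cases the parameters are right continuous in $t$ and decrease from $1$ to $0$, so the proof of Theorem \ref{thm_order} applies.
\end{proof}

\section{Deviation inequalities and variance bounds}\label{sec_bounds}

\subsection{The counting function}

\begin{proof}[Proof of Corollary \ref{cor_main}]
Statement (i) is Bernstein's inequality, and (ii) is Platonov's local limit theorem for sums of independent Bernoulli variables (see \cite{Pi}).

For (iii), $\P(\Ncal_t=0)=\prod_j(1-p_j)\le e^{-M_t}$. By a union bound, $\P(\Ncal_t\ge j)$ is at most the $j$-th elementary symmetric function of the parameters, hence at most $M_t^j/j!$. The last assertion is the theorem of Jogdeo and Samuels \cite{JS}: if the mean of a sum of independent Bernoulli variables is an integer, it is also a median.

For (iv), write $\Sigma'-\Sigma=D_+-D_-$ with positive semidefinite $D_\pm$ whose ranks add up to that of $\Sigma'-\Sigma$. Since $\Sigma+D_+=\Sigma'+D_-$, it suffices to treat one positive perturbation of rank one. By Theorem \ref{thm_count}, the intervals $[p_j(t,\Sigma),p_j(t,\Sigma')]$ then have disjoint interiors. The change in $\sum_jp_j(1-p_j)$ is the integral of $1-2p$ over their union, which lies in $[-\frac14,\frac14]$.

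Finally, when all parameters lie in $(0,1)$, the ratio $\P(\Ncal_t=j+1)/\P(\Ncal_t=j)$ is a quotient of consecutive elementary symmetric functions of the odds $p_i/(1-p_i)$. By Newton's inequalities, it is nondecreasing in each $p_i$. This gives the required inequality for any two ordered lists of parameters in $(0,1)$, and by continuity for lists in $[0,1]$.
\end{proof}

\subsection{Individual eigenvalues}

\begin{lem}\label{lem_bernoulli}
Let $N$ be a sum of $n$ independent Bernoulli variables, let $0\le j\le n$, and let $\kappa=\min(j+1,n-j+1,\Var(N))$. Then
\[ \min\big(\P(N\ge j),\P(N\le j)\big)\le\sqrt{1+12\kappa}\ \P(N=j). \]
\end{lem}

\begin{proof}
The sequence $\pi_l=\P(N=l)$ is log-concave and its support is an interval. If $\pi_j=0$ both sides vanish, so assume $\pi_j>0$. Adding to $N$ an independent uniform variable on $(-\frac12,\frac12)$ produces a density bounded by $\max_l\pi_l$. A density bounded by $b$ has variance at least $1/(12b^2)$. Hence
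\begin{equation}\label{eq_mode}
\max_l\pi_l\ge\big(1+12\Var(N)\big)^{-1/2}.
\end{equation}
Let $l$ be a mode. If $l\le j$, log-concavity gives $\P(N\ge j)/\pi_j\le\P(N\ge l)/\pi_l\le1/\pi_l$. If $l\ge j$, it gives $\P(N\le j)/\pi_j\le1/\pi_l$. This proves the bound with $\Var(N)$ in place of $\kappa$.

By log-concavity again, there is $\tau>0$ such that $j$ is a mode of the probability vector $\pi'_l\propto\tau^l\pi_l$. According as $\tau\ge1$ or $\tau\le1$, one of $\P(N\ge j)/\pi_j$ and $\P(N\le j)/\pi_j$ is at most $1/\pi_j'$. Now $\pi'$ is also the law of a sum of $n$ independent Bernoulli variables. By Darroch's theorem \cite{Dar}, its mean differs from its mode $j$ by at most one. Its variance is thus at most $\min(j+1,n-j+1)$, and \eqref{eq_mode} applied to $\pi'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_variance}]
Put $K=\sqrt{1+12\kappa_j}$ and $\Delta=\lambda_j-\lambda_{j+1}$, and let $\gamma$ be a median of $\lambda_\ell$. Since $\ell\in\{j,j+1\}$, the event $\{\lambda_\ell>t\}$ implies $\Ncal_t\ge j$, and $\{\lambda_\ell\le t\}$ implies $\Ncal_t\le j$. By Theorem \ref{thm_count} and Lemma \ref{lem_bernoulli},
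\[ \min\big(\P(\lambda_\ell>t),\P(\lambda_\ell\le t)\big)\le K\,\P(\lambda_{j+1}\le t<\lambda_j). \]
Multiply by $2|t-\gamma|$ and integrate over $t\in\R$. As $\lambda_\ell$ is an endpoint of $[\lambda_{j+1},\lambda_j]$,
\[ \E\big[(\lambda_\ell-\gamma)^2\big]\le K\,\E\int_{\lambda_{j+1}}^{\lambda_j}2|t-\gamma|\,dt\le K\,\E\big[2\Delta|\lambda_\ell-\gamma|+\Delta^2\big]. \]
Let $\alpha$ and $\delta$ be the $L^2$ norms of $\lambda_\ell-\gamma$ and $\Delta$, which are finite. The Cauchy--Schwarz inequality gives $\alpha^2\le2K\delta\alpha+K\delta^2$. Since $K\ge1$, it follows that $\alpha\le(1+\sqrt2)K\delta$. Therefore $\Var(\lambda_\ell)\le\alpha^2\le6K^2\delta^2$.
\end{proof}

\end{document}
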